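# Counting Singular Values: The Communication Complexity of Distributed Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed estimation, one party holds a distribution $p$, another holds $q$, and they want $\mathbb E_{x\sim p,\,y\sim q}f(x,y)$ to within $\varepsilon$ for a known bounded kernel $f$. The communication this requires was known for the worst $f$ and for some particular functions. We determine it for every $f$. Let $\sigma_k(f)$ be the supremum of the $k$-th singular value of $f$ over all product distributions. Up to factors logarithmic in the domain size and $1/\varepsilon$, the complexity is the number of indices $k$ with $\sigma_k\ge\varepsilon$ for deterministic protocols, $\sigma_k\ge\varepsilon\sqrt k$ for randomized protocols, and $\sigma_k\ge\varepsilon k$ for quantum protocols. Two rounds attain the randomized bound, and the classical results extend to data spread over many servers. For smooth kernels on $[0,1]^d$ we also remove the logarithms. The randomized complexity is $\Theta(\varepsilon^{-d/(s+d)})$ for the class of $s$-smooth kernels, and $\Theta(\varepsilon^{-2d/(2s+3d)})$ for the Matérn kernel of order $s/2$.

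## 1 Introduction

Many quantities in machine learning are averages of a function over pairs of points. Examples are the cross term of the maximum mean discrepancy (Gretton et al., 2012), the area under the ROC curve (AUC), and the risk of a randomized predictor. Each has the form $f(p,q)=\mathbb E_{x\sim p,\,y\sim q}f(x,y)$.

When $p$ and $q$ are stored on different machines, communication becomes the bottleneck. Sending a whole dataset is expensive, and averaging $f$ over sampled pairs takes about $1/\varepsilon^2$ pairs.

Gopalan et al. (2025) formalized this as the *distributed estimation* problem and asked how its cost depends on $f$ and $\varepsilon$. Their debiasing protocol has cost linear in $1/\varepsilon$, which is optimal for the worst $f$. Other functions are much easier. Equality and greater-than cost about $\varepsilon^{-2/3}$, and functions on $[0,1]^2$ with $s$ bounded derivatives cost $\tilde O(\varepsilon^{-1/(s+1)})$. To our knowledge, no result gives the cost of a general $f$. Which property of $f$ determines it? Can long conversations do better than short ones? What changes when the data is spread over many servers?

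| Protocols | Complexity for any $f$ | Example: AUC |
|---|---|---|
| Deterministic | $m\,N_0(\varepsilon)$ | $m/\varepsilon$ |
| Randomized, one-way | $m\,N_0(\sqrt m\,\varepsilon)$ | $\sqrt m/\varepsilon$ |
| Randomized | $m\,N_{1/2}(m\varepsilon)$ | $m^{1/3}\varepsilon^{-2/3}$ |
| Quantum ($m=1$) | $N_1(\varepsilon)$ | $\varepsilon^{-1/2}$ |

*Table 1. Communication, up to logarithmic factors, when each distribution is spread over $m$ servers. Here $N_\alpha(\eta)$ counts the indices $k$ with $\sigma_k(f)\ge\eta k^\alpha$. The lower bounds apply once the count exceeds an absolute constant.*

We answer these questions with one sequence of numbers, the singular value profile $\sigma_k(f)$. Our contributions are:

1. **A protocol for every $f$.** Any distribution has an unbiased summary on $O(k)$ points that integrates each column of $f$ with standard deviation $O(\sigma_k)$. This gives all the upper bounds in Table 1.
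2. **Matching lower bounds.** They allow any number of rounds and, in the classical models, any number of servers.
3. **Bounds for smooth kernels that are tight up to constants**, in every fixed dimension.

Two consequences hold for two parties and every $f$, up to logarithmic factors. Two rounds of randomized communication are as good as arbitrarily many. Also, randomness saves at most a square root, and quantum communication at most a further power $2/3$.

Section 2 reviews related work and Section 3 fixes definitions. Section 4 bounds the key quantities and derives the characterization. Section 5 applies it to kernels used in learning, and Section 6 discusses limitations.

## 2 Related Work

The relevant work falls into three groups: communication bounds for estimation, numerical integration and spectral dimensions, and the tools in our proofs.

In the first group, the closest paper is Gopalan et al. (2025). We take from it the problem and the debiasing estimator. Its Theorem 3.16 is the bound for smooth functions quoted above. It also proves lower bounds by spectral and discrepancy methods. Our two-party randomized bound $\Omega(N_{1/2})$ is of the same spectral kind. It could be derived from Lemma 4.3 and the Gap-Hamming theorem (Chakrabarti and Regev, 2012), and the main new point is that it is *attained* for every $f$. Our direct proof also handles many servers and high precision. Its use of many nearly independent vectors from one side of a rectangle follows Vidick (2012) and Sherstov (2012). For quantiles and geometric range counting on many servers, tight or nearly tight bounds are due to Woodruff and Zhang (2012) and Huang and Yi (2017), and the first two rows of Table 1 extend bounds of that kind to all $f$. Liu (2021) studies interaction in a different model, where the parties hold correlated samples.

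In the second group, the exponents $0$, $1/2$ and $1$ are the familiar gains of deterministic, Monte Carlo and quantum integration of smooth functions (Bakhvalov, 1959; Novak, 2001). Those results count function evaluations over a fixed smoothness class. Our profile is a distribution-free relative of the minimum-eigenvalue dimension of Kamath et al. (2020).

In the third group, our summary is built by iterated rounding (Beck and Fiala, 1981), with random steps guided by a semidefinite program as in Bansal (2010, 2019). Matoušek (2013) and Larsen (2019) relate discrepancy to determinants and eigenvalues, and Phillips and Tai (2020) use vector balancing for kernel coresets. For smooth kernels we interpolate onto grids, as in structured kernel interpolation (Wilson and Nickisch, 2015). We bound the entrywise error one argument at a time, as Moreno et al. (2025) do, and spread the budget over scales as in multilevel Monte Carlo (Heinrich, 1998).

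## 3 Distributed Estimation, Singular Value Profiles and Grid Interpolation

This section defines the communication models, the parameter that governs them, and the interpolation scheme used in Section 5. All distributions and signed measures are finitely supported. For $f:X\times Y\to[-1,1]$ and signed measures $a,b$, we write $f(a,b)=\sum_{x,y}a(x)f(x,y)b(y)$, and we identify a point with its point mass.

### 3.1 Distributed Estimation

There are $m\ge1$ *left* players, holding distributions $p_1,\dots,p_m$ on $X$, and $m$ *right* players, holding $q_1,\dots,q_m$ on $Y$. Let $\bar p$ and $\bar q$ be the averages. The task is to output $f(\bar p,\bar q)$ within $\varepsilon\in(0,1/2]$. When $m=1$ we call the players Alice and Bob.

Players write on a shared blackboard, and the cost is the worst-case number of bits written. Messages are measurable functions of the inputs. We consider four complexities.

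- $D_{m,\varepsilon}(f)$: deterministic protocols, with the output determined by the blackboard.
- $R_{m,\varepsilon}(f)$: the same with public and private coins, and success probability at least $2/3$ on every input.
- $R^{\to}_{m,\varepsilon}(f)$: randomized protocols in which only left players write, after which an observer who knows $\bar q$ gives the output.
- $Q_\varepsilon(f)$: two-party quantum protocols with success probability at least $2/3$, counted in qubits. Our bounds hold with or without shared entanglement.

### 3.2 Singular Value Profiles

**Definition 3.1.** For distributions $\mu$ on $X$ and $\nu$ on $Y$, let $\sigma_k(f;\mu,\nu)$ be the $k$-th largest singular value of the matrix with entries $\sqrt{\mu(x)}\,f(x,y)\sqrt{\nu(y)}$. Set
$$\sigma_k=\sigma_k(f)=\sup_{\mu,\nu}\sigma_k(f;\mu,\nu),\qquad N_\alpha(\eta)=\#\{k\ge1:\ \sigma_k\ge\eta k^\alpha\}.$$

The sequence $\sigma_k$ is nonincreasing, so the indices counted by $N_\alpha$ form an initial segment. The matrices have Frobenius norm at most one, so $\sigma_k\le k^{-1/2}$ and $N_\alpha(\eta)\le\eta^{-2}$.

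### 3.3 Grid Interpolation

**Definition 3.2.** Let $s>0$. A kernel on $[0,1]^d\times[0,1]^d$ is *$s$-smooth* with constant $B$ if, on every cube of side $h$, each of its rows and columns is uniformly within $Bh^s$ of a polynomial of degree at most $\lfloor s\rfloor$.

By Taylor's theorem this includes the Hölder class of order $s$. The Matérn kernel of order $s/2$ is $\int e^{i\langle\omega,x-y\rangle}S(\omega)\,d\omega$, with probability density $S(\omega)\propto(1+\|\omega\|^2)^{-(s+d)/2}$. It is $s$-smooth (Appendix C.2).

At level $j\ge0$, partition $[0,1]^d$ into dyadic cubes of side $2^{-j}$, with the partitions nested. Place in each cube a scaled copy of a fixed tensor grid of $(\lfloor s\rfloor+1)^d$ interior nodes. Let $w_{j,z}(x)$ be the Lagrange weight of node $z$ at $x$ if they share a cube, and zero otherwise. Define a linear map on measures by
$$W_j\delta_x=\sum_z w_{j,z}(x)\,\delta_z .$$
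The sum of the absolute weights is a product of $d$ univariate sums, so $\|W_ja\|_1=O(\|a\|_1)$. In statements about smooth kernels, constants may depend on $d$, $s$ and $B$.

## 4 Key Quantities

Section 4.1 shows that a small $\sigma_k$ yields accurate summaries. Section 4.2 shows that a large $\sigma_k$ forces the players to compute an inner product. Section 4.3 combines the two.

### 4.1 Error Bounds for Sparse Summaries

Our first lemma compresses $p$ without any knowledge of $q$. On any $k+1$ points, the minimax theorem gives a random way of moving mass that has little effect on every column of $f$. The proof makes such moves until almost all weights are multiples of $1/t$.

**Lemma 4.1 (Sparse summary).** For every distribution $p$ on $X$ and all integers $k,t\ge1$, there is a random distribution $\hat p$ on at most $k+t$ points such that $\mathbb E\hat p=p$ and
$$\mathbb E\,f(\hat p-p,y)^2\le\frac{(k+1)\,\sigma_k^2}{t}\qquad\text{for every }y\in Y.$$

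*Proof.* See Appendix B.1.

Because the profile is a supremum over distributions, it cannot stay flat for long.

**Lemma 4.2 (Regularity).** If $k\le n$, then $\sqrt n\,\sigma_n\le2\sqrt k\,\sigma_k$.

*Proof.* See Appendix B.2.

### 4.2 Lower Bounds from Inner Products

Singular vectors turn $f$ into a Euclidean inner product on signed measures.

**Lemma 4.3 (Embedding).** Let $0<\sigma<\sigma_{n+2}$. There are linear maps $u\mapsto a_u$ and $v\mapsto b_v$, from $\mathbb R^n$ to signed measures of total mass zero on $X$ and $Y$, with
$$\|a_u\|_1\le\|u\|,\qquad\|b_v\|_1\le\|v\|,\qquad f(a_u,b_v)=\sigma\langle u,v\rangle.$$
Moreover, there is a distribution $\nu$ with $\mathbb E_{y\sim\nu}f(a_u,y)^2\ge\sigma^2\|u\|^2$ for all $u$.

*Proof.* See Appendix B.3.

We next bound how well a short transcript can locate an inner product of two sums. Let $\mathcal G_n$ be the standard Gaussian law on $\mathbb R^n$ conditioned on $\|g\|\le2\sqrt n$. The proof shows that, given the transcript, the projections of both sums still have bounded densities.

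**Proposition 4.4.** Let $j\ge2$. Give the left and right players independent vectors $g_i,h_i\sim\mathcal G_{2j}$, and put $G=m^{-1/2}\sum_i g_i$ and $H=m^{-1/2}\sum_i h_i$. A protocol of cost $L$ outputs $\langle G,H\rangle$ within $\tau$ with probability at most
$$\frac{17\,\tau}{\sqrt j}\;2^{L/(mj)}.$$

*Proof.* See Appendix B.4.

Together these give a lower bound that grows with both the dimension and the precision.

**Theorem 4.5.** For every $f$ and every $j\ge2$,
$$R_{m,\varepsilon}(f)\ \ge\ \frac{mj}{4}\,\log_2\frac{\sigma_{2j+2}}{700\,m\varepsilon\sqrt j}.$$

*Proof.* See Appendix B.5.

### 4.3 Achieving an Error with Optimal Communication

We can now state the characterization. In the randomized protocol, the left players post summaries and the right players post samples. Each player then posts one number that corrects for their own approximation.

**Theorem 4.6 (Main theorem).** There are absolute constants $c,C>0$ such that the following holds. Let $X,Y$ be finite, let $f:X\times Y\to[-1,1]$, and put $\ell=\log_2(|X||Y|/\varepsilon)$. Then
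$$
\begin{aligned}
m\,\big(cN_0(\varepsilon)-1\big)&\le D_{m,\varepsilon}(f)\le Cm\,\big(N_0(\varepsilon)+1\big)\,\ell^2,\\
m\,\big(cN_0(\sqrt m\,\varepsilon)-1\big)&\le R^{\to}_{m,\varepsilon}(f)\le Cm\,\big(N_0(\sqrt m\,\varepsilon)+1\big)\,\ell,\\
m\,\big(cN_{1/2}(m\varepsilon)-1\big)&\le R_{m,\varepsilon}(f)\le Cm\,\big(N_{1/2}(m\varepsilon)+1\big)\,\ell,\\
cN_1(\varepsilon)-1&\le Q_\varepsilon(f)\le C\,\big(N_1(\varepsilon)+1\big)\,\ell.
\end{aligned}
$$
The protocol for $R_{m,\varepsilon}$ uses private coins and two rounds of simultaneous messages. The lower bounds also hold on infinite domains.

*Proof.* See Appendices B.6 and B.7.

No characterization by these counts can avoid a logarithmic gap. At $\varepsilon=1/4$ they are at most $16$, while the inner product function modulo two needs $\Omega(\log|X|)$ communication even on point masses.

Since one sequence governs all the models, they are polynomially related.

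**Corollary 4.7.** For two players and every $f$ on finite domains,
$$D=O\big(\ell^2(R^\to+1)\big),\qquad D=O\big(\ell^2(R+1)^2\big),\qquad R=O\big(\ell\,(Q+1)^{3/2}\big).$$
The exponents $2$ and $3/2$ are best possible.

*Proof.* The first bound is immediate. Apply Lemma 4.2 with $n=N_0$ and $k=N_{1/2}+1$. Either $n<k$ or $\varepsilon\sqrt n\le2\varepsilon k$, so $N_0\le4(N_{1/2}+1)^2$. In the same way $N_{1/2}\le2(N_1+1)^{3/2}$. A Sylvester–Hadamard matrix of order about $\varepsilon^{-2}$ contains Hadamard submatrices of every smaller power-of-two order. Hence $\sigma_k\asymp k^{-1/2}$ up to its order, and $N_0,N_{1/2},N_1$ are of order $\varepsilon^{-2},\varepsilon^{-1},\varepsilon^{-2/3}$. ∎

## 5 Machine Learning Applications

Section 5.1 bounds the profile for positive semidefinite kernels and VC classes. Section 5.2 treats smooth kernels, where the logarithmic gap can be closed.

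### 5.1 Positive Semidefinite Kernels and VC Classes

Both structures make the profile decay faster than the worst-case rate $k^{-1/2}$.

**Corollary 5.1.** Let the domains be finite.

1. If $f$ is a positive semidefinite kernel, then $R_{1,\varepsilon}(f)=O(\ell\varepsilon^{-2/3})$ and $Q_\varepsilon(f)=O(\ell\varepsilon^{-1/2})$.
2. If $f$ is Boolean and its columns have VC dimension $v\ge1$, then $R_{1,\varepsilon}(f)=O(\ell\,\varepsilon^{-2v/(2v+1)})$.
3. For the AUC kernel $\mathbf 1\{x\ge y\}$ on at least $1/\varepsilon$ ordered points, the last column of Table 1 holds whenever $m\varepsilon$ is below a small constant.

*Proof.* In case 1, the matrix in Definition 3.1 is a product of two matrices of Frobenius norm at most one. Its singular values sum to at most one, so $\sigma_k\le1/k$.

In case 2, Haussler's (1995) packing bound gives, for every $\mu$, at most $k$ columns that approximate all columns within squared $L^2(\mu)$ distance $O(k^{-1/v})$. Hence $k\sigma_{2k}^2=O(k^{-1/v})$.

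In case 3 we have $v=1$, so $\sigma_k=O(1/k)$. The $k\times k$ triangular matrix of ones has an inverse of norm at most $2$, so $\sigma_k\ge1/(2k)$ up to the domain size. Now apply Theorem 4.6 in each case. ∎

Entrywise low-rank approximation of $f$ cannot give part 2. Some $n\times n$ Boolean matrices of VC dimension two have no entrywise $1/3$-approximation of rank below $\tilde\Omega(\sqrt n)$ (Alon et al., 2016). For $n\approx\varepsilon^{-3}$, subtracting such an approximation and debiasing the remainder promises nothing better than $1/\varepsilon$. Part 2 gives $\tilde O(\varepsilon^{-4/5})$.

### 5.2 Smooth Kernels

The factor $\ell$ pays for naming points and weights. For smooth kernels we avoid it by working on grids at all scales, where a weight costs $O(1)$ bits on average.

**Lemma 5.2 (Multilevel expansion).** Let $f$ be $s$-smooth. There are matrices $M_{jj'}$ with entries $O(2^{-s(j+j')/2})$ such that, for all distributions $p,q$ and all $K\ge0$,
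$$\Big|f(p,q)-\sum_{j,j'=0}^K(W_jp)^\top M_{jj'}(W_{j'}q)\Big|=O(2^{-sK}).$$
If $f$ is positive semidefinite, then $M_{jj'}(z,z')=\langle\xi_{j,z},\xi_{j',z'}\rangle$ for vectors with $\|\xi_{j,z}\|=O(2^{-sj/2})$.

*Proof.* See Appendix C.1.

The players round the vectors $W_jp$ at random, accurately on coarse grids and crudely on fine ones. Positive semidefiniteness allows a correlated rounding with smaller error.

**Theorem 5.3.** Let $f$ be $s$-smooth. Put $\gamma=d/(s+d)$ in general, and $\gamma=2d/(2s+3d)$ if $f$ is positive semidefinite. Then
$$R_{m,\varepsilon}(f)=O\big(m\,(m\varepsilon)^{-\gamma}+m\log(1/\varepsilon)\big).$$
Conversely, let $m\varepsilon$ be below a small constant. Then $R_{m,\varepsilon}(f)=\Omega(m(m\varepsilon)^{-\gamma})$ holds with the first exponent for some $s$-smooth $f$, depending on $m\varepsilon$, and with the second exponent for the Matérn kernel of order $s/2$.

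*Proof.* See Appendix C.2.

For two players these bounds match up to constants. They also apply to the squared maximum mean discrepancy $f(p,p)+f(q,q)-2f(p,q)$, since each player can post their own term in $O(\log(1/\varepsilon))$ bits.

For the Gaussian kernel the whole cost is polylogarithmic, so the precision factor in Theorem 4.5 matters. The rate below is that of the metric entropy of the kernel's unit ball (Kühn, 2011). Randomness and interaction do not improve it.

**Proposition 5.4.** For $f(x,y)=e^{-\|x-y\|^2/2}$ on $[0,1]^d$, as $\varepsilon\to0$,
$$R_{1,\varepsilon}(f)\asymp D_{1,\varepsilon}(f)\asymp\frac{\log^{d+1}(1/\varepsilon)}{(\log\log(1/\varepsilon))^d}.$$

*Proof.* See Appendix C.3.

## 6 Discussion

We showed that the singular values of $f$ under product distributions determine the cost of distributed estimation. Finding the communication exponent of a new function is therefore a problem of estimating singular values.

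Several limitations remain. We do not know whether the second factor $\ell$ in the deterministic bound is needed. The many-server lower bounds are empty when the relevant count is below a constant, and we did not optimize the constants. The general summary solves semidefinite programs with one constraint per column, which is expensive when $Y$ is very large. Quantum protocols with many servers, private channels in place of a blackboard, and kernels with three or more arguments are left open.

## 7 Broader Impact

This work is theoretical. It may help reduce communication in federated model evaluation and in tests for distribution shift. Low communication does not imply privacy, since the summaries of Lemma 4.1 contain actual data points.

## A Auxiliary Technical Results

Write $\omega_n$ for the volume of the unit ball of $\mathbb R^n$. It satisfies $\omega_n\le(2\pi e/n)^{n/2}$.

**Fact A.1 (Spielman and Srivastava, 2012).** If $v_1,\dots,v_M\in\mathbb R^n$ satisfy $\sum_i v_iv_i^\top=I$, then some $\lfloor n/4\rfloor$ of them have Gram matrix $\succeq\frac n{4M}I$.

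**Lemma A.2.** Let $\xi$ be a finitely supported random vector, and suppose $\mathbb E\xi\xi^\top$ has $n$ eigenvalues that are at least $\sigma^2>0$. For every $k\le n/4$, some $k$ vectors in the support of $\xi$ have Gram matrix $\succeq\frac{n\sigma^2}4I$.

*Proof.* First let the probabilities be rational, and list the support with repetitions as equally likely vectors $\xi_1,\dots,\xi_M$. There is a linear map $T$ into $\mathbb R^n$ with $\|T\|\le1$ and $\mathbb E(T\xi)(T\xi)^\top=\sigma^2I$. Apply Fact A.1 to $T\xi_i/(\sigma\sqrt M)$. The Gram matrix of the selected $\xi_i$ dominates that of their images. In general, approximate the probabilities by rationals. One of the finitely many $k$-subsets is selected infinitely often, and we pass to the limit. ∎

**Fact A.3 (Bobkov and Chistyakov, 2014).** Let $Z_1,\dots,Z_m$ be independent random vectors in $\mathbb R^j$, and let $\mathsf M(Z)$ be the essential supremum of the density of $Z$. Then
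$$\mathsf M\Big(\sum_iZ_i\Big)^{-2/j}\ge\frac1e\sum_i\mathsf M(Z_i)^{-2/j}.$$

**Fact A.4 (Brunn–Minkowski and Blaschke–Santaló).** Nonempty compact convex sets $A_i\subset\mathbb R^n$ satisfy $\operatorname{vol}(\frac1m\sum_iA_i)\ge\prod_i\operatorname{vol}(A_i)^{1/m}$. An origin-symmetric convex body $A$ and its polar satisfy $\operatorname{vol}(A)\operatorname{vol}(A^\circ)\le\omega_n^2$.

**Fact A.5 (Bansal et al., 2018).** For vectors $v_1,\dots,v_n$ of norm at most one and $x^0\in[-1,1]^n$, there is a random $x\in\{-1,1\}^n$ such that $Z=\sum_i(x_i-x_i^0)v_i$ satisfies $\mathbb Ee^{\langle\theta,Z\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$.

Applying this to the vectors $(v_i,e_i)/\sqrt2$ gives a random $x$ with $\mathbb Ex=x^0$ and $\mathbb E\langle\theta,Z\rangle^2\le80\|\theta\|^2$.

**Fact A.6 (Kothari and O'Donnell, 2023).** Given unitaries that prepare $\sum_y\sqrt{q(y)}\,|y\rangle$ and evaluate a real function $g$, a quantum algorithm estimates $\mathbb E_qg$ within $\|g\|_{L^2(q)}/k$ with probability at least $2/3$. It makes $O(k)$ calls to the unitaries, their inverses and their controlled versions.

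**Fact A.7 (Cleve et al., 1998).** Computing the inner product modulo two of two $n$-bit strings with bounded error needs $\Omega(n)$ qubits of communication, even with shared entanglement.

## B Proofs Related to Key Quantities

### B.1 Proof of Lemma 4.1

Put $\beta=(k+1)\sigma_k^2$.

**A random direction for each set.** Fix $S\subset X$ with $|S|=k+1$, and let $f_y=(f(x,y))_{x\in S}$. Let $\mu_S$ be uniform on $S$. For any $\nu$, the matrix $\Gamma_\nu=\mathbb E_{y\sim\nu}f_yf_y^\top$ has eigenvalues $(k+1)\sigma_i(f;\mu_S,\nu)^2$. Its two smallest eigenvalues are therefore at most $\beta$. The span of their eigenvectors contains a unit vector $a$ with $\sum_xa_x=0$, and $a^\top\Gamma_\nu a\le\beta$.

Let $\mathcal U=\{U\succeq0:\operatorname{tr}U=1,\ U\mathbf 1=0\}$. We have shown that
$$\sup_\nu\min_{U\in\mathcal U}\operatorname{tr}(U\Gamma_\nu)\le\beta.$$
The matrices $\Gamma_\nu$ form a convex set, and $\mathcal U$ is convex and compact. By the minimax theorem, one $U\in\mathcal U$ satisfies $f_y^\top Uf_y\le\beta$ for all $y$. Write $U=\sum_i\lambda_ia_ia_i^\top$, with $\lambda_i>0$ and unit vectors $a_i\perp\mathbf 1$.

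**The walk.** Start at $w=p$, and call $x$ *free* if $w_x\notin\mathbb Z/t$. While more than $k$ points are free, choose a set $S$ of $k+1$ free points and take $U$ as above. Let $r_i^\pm$ be the least $r>0$ for which $w\pm ra_i$ has a coordinate in $S$ that lies in $\mathbb Z/t$.

Choose $i$ with probability proportional to $\lambda_i/(r_i^+r_i^-)$. Move by $\Delta=r_i^+a_i$ with probability $r_i^-/(r_i^++r_i^-)$, and by $\Delta=-r_i^-a_i$ otherwise. Given $i$, the step has mean zero and second moment $r_i^+r_i^-a_ia_i^\top$. Given the past, $\mathbb E\Delta\Delta^\top$ is therefore a multiple of $U$, and
$$\mathbb Ef(\Delta,y)^2\le\beta\,\mathbb E\|\Delta\|^2\qquad\text{for all }y.\tag{1}$$

**The endpoint.** Each step removes a free point, so the walk stops within $|\operatorname{supp}p|$ steps, at some $\hat p$. Total mass is preserved. Each coordinate stays in $[l_x,l_x+1/t]$, where $l_x=\lfloor tp_x\rfloor/t$, so $\hat p$ is a distribution. At most $k$ of its coordinates are free, and at most $t$ of the others are nonzero.

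The walk is a martingale, so $\mathbb E\hat p=p$ and
$$\operatorname{Var}\hat p_x\le(p_x-l_x)(l_x+1/t-p_x)\le p_x/t.$$
Summing (1) over the orthogonal increments gives $\mathbb Ef(\hat p-p,y)^2\le\beta\,\mathbb E\|\hat p-p\|^2\le\beta/t$. ∎

### B.2 Proof of Lemma 4.2

If $n<4k$, use $\sigma_n\le\sigma_k$. Otherwise fix $\mu,\nu$ with $\sigma=\sigma_n(f;\mu,\nu)>0$. Apply Lemma A.2 to $\xi=f(x,\cdot)\in L^2(\nu)$ with $x\sim\mu$. It gives $k$ rows with Gram matrix $\succeq\frac{n\sigma^2}4I$. If $\mu'$ is uniform on these rows, then $\sigma_k(f;\mu',\nu)^2\ge n\sigma^2/(4k)$. Take the supremum over $\mu,\nu$. ∎

### B.3 Proof of Lemma 4.3

Choose $\mu,\nu$ for which the matrix $T$ of Definition 3.1 has its $(n+2)$-th singular value above $\sigma$. Project $T$ on the left orthogonally to $\sqrt\mu$ and on the right orthogonally to $\sqrt\nu$. This changes $T$ by a matrix of rank at most two. The result therefore has singular values $s_1,\dots,s_n\ge\sigma$, with singular vectors $\phi_i\perp\sqrt\mu$ and $\psi_i\perp\sqrt\nu$. Set
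$$a_u(x)=\sqrt{\mu(x)}\sum_i\frac{\sigma u_i}{s_i}\phi_i(x),\qquad b_v(y)=\sqrt{\nu(y)}\sum_iv_i\psi_i(y).$$
Both have mass zero, and $f(a_u,b_v)=\sigma\langle u,v\rangle$. Cauchy–Schwarz gives the two norm bounds, and also
$$\sigma\|u\|^2=f(a_u,b_u)\le\|f(a_u,\cdot)\|_{L^2(\nu)}\,\|u\|.\qquad∎$$

### B.4 Proof of Proposition 4.4

For a random vector $Z$, let $\rho(Z)=\sup_V\mathsf M(P_VZ)^{1/j}$. The supremum is over $j$-dimensional subspaces $V$, and $P_V$ is the orthogonal projection.

**Step 1: densities on a product set.** Let $n\ge j$, and let $g_1,\dots,g_m\sim\mathcal G_n$ be independent. Condition on a product event $A=A_1\times\dots\times A_m$ of positive probability. The $g_i$ remain independent.

By Markov's inequality, the density of $\mathcal G_n$ is at most $4/3$ times the Gaussian density. Hence $\mathsf M(P_Vg_i)\le\frac43(2\pi)^{-j/2}/\Pr(A_i)$. Fact A.3, $j\ge2$ and the AM–GM inequality give
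$$\mathsf M(P_VG)^{-2/j}\ \ge\ \frac{3\pi}{2e}\cdot\frac1m\sum_i\Pr(A_i)^{2/j}\ \ge\ \Pr(A)^{2/(mj)}.$$
Thus, conditionally on $A$,
$$\rho(G)\le\Pr(A)^{-1/(mj)}.\tag{2}$$

**Step 2: anti-concentration.** We claim that independent $G,H\in\mathbb R^{2j}$ satisfy, for every real $w$,
$$\Pr\big(|\langle G,H\rangle-w|\le\tau\big)\le\frac{17\,\tau\,\rho(G)\rho(H)}{\sqrt j}.\tag{3}$$

Let $H_1,\dots,H_j$ be independent copies of $H$, and let $d_i$ be the distance from $H_i$ to the span of its predecessors. Given the predecessors, $d_i\ge\|P_VH_i\|$ for some $j$-dimensional $V$ orthogonal to them. Therefore
$$\Pr(d_i\le r\mid H_1,\dots,H_{i-1})\le\rho(H)^j\omega_jr^j\le(r/r_0)^j,\qquad r_0=\frac{\sqrt{j/(2\pi e)}}{\rho(H)}.$$
Integrating this tail bounds the conditional expectation of $1/d_i$ by $\frac j{j-1}r_0^{-1}\le2/r_0$. Hence $\mathbb E\prod_id_i^{-1}\le(2/r_0)^j$.

Given all the $H_i$, the $j$ conditions $|\langle G,H_i\rangle-w|\le\tau$ confine the projection of $G$ onto their span to a parallelepiped of volume $(2\tau)^j/\prod_id_i$. By Jensen's inequality over $G$,
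$$\Pr\big(|\langle G,H\rangle-w|\le\tau\big)^j\le\Pr\big(|\langle G,H_i\rangle-w|\le\tau\text{ for all }i\big)\le\big(2\tau\rho(G)\big)^j(2/r_0)^j.$$
This proves (3), because $4\sqrt{2\pi e}<17$.

**Step 3: summing over transcripts.** By averaging we may fix the coins. The protocol then partitions the inputs into at most $2^L$ product sets $E$, each with a single output. On each $E$ of positive probability, $G$ and $H$ are independent, and (2) gives $\rho(G)\rho(H)\le\Pr(E)^{-1/(mj)}$. By (3) and concavity, the success probability is at most
$$\frac{17\tau}{\sqrt j}\sum_E\Pr(E)^{1-1/(mj)}\le\frac{17\tau}{\sqrt j}\,2^{L/(mj)}.\qquad∎$$

### B.5 Proof of Theorem 4.5

We first pass from distributions to signed measures. Suppose $a$ has mass zero and $\|a\|_1\le2$. Its positive and negative parts have the same mass, which is at most one. Adding the missing mass at a fixed point turns them into distributions $p^\pm$ with $p^+-p^-=a$.

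Now use Lemma 4.3, and let the players hold vectors $u_i,v_i$ of norm at most $2$. Each player splits $a_{u_i}$ or $b_{v_i}$ in this way. They run the estimation protocol once for each of the four pairs of signs. If all four runs succeed, bilinearity gives
$$\sigma\langle\bar u,\bar v\rangle\quad\text{within }4\varepsilon,\tag{4}$$
where $\bar u,\bar v$ are the averages.

Take $n=2j$, $u_i=g_i/\sqrt n$ and $v_i=h_i/\sqrt n$, so that $\langle\bar u,\bar v\rangle=\langle G,H\rangle/(2mj)$. Four independent runs all succeed with probability at least $16/81$. They then give $\langle G,H\rangle$ within $\tau=8mj\varepsilon/\sigma$. Proposition 4.4 yields
$$\frac{16}{81}\le\frac{136\,m\varepsilon\sqrt j}{\sigma}\;2^{4R_{m,\varepsilon}/(mj)}.$$
Rearrange and let $\sigma$ increase to $\sigma_{2j+2}$. ∎

### B.6 Proof of Theorem 4.6: Lower Bounds

In each case, write $N$ for the relevant count. We may assume that $N$ exceeds a large constant, since otherwise the claimed bound is negative for small $c$.

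**Randomized.** Take $j=\lfloor N/1400^2\rfloor$. Then $\sigma_{2j+2}\ge\sigma_N\ge m\varepsilon\sqrt N\ge1400\,m\varepsilon\sqrt j$. Theorem 4.5 gives $R_{m,\varepsilon}\ge mj/4$.

**Deterministic.** Put $n=\lfloor N/16\rfloor-2$. Lemma 4.2 gives $\sigma_{n+2}\ge2\varepsilon$. Give the players vectors in the unit ball of $\mathbb R^n$, and apply (4) to their doubles. This partitions the inputs into at most $2^{4D_{m,\varepsilon}}$ product sets. On each of them, $\langle\bar u,\bar v\rangle$ is within $\tau=\varepsilon/\sigma$ of a constant.

Fix one such set and replace its factors by their closed convex hulls $A_i,B_i$. The property persists, because $\langle\bar u,\bar v\rangle$ is affine in each player's vector. Put $A=\frac1m\sum_iA_i$ and $B=\frac1m\sum_iB_i$. Then $\frac12(B-B)\subset\tau\big(\frac12(A-A)\big)^\circ$. If all the hulls have positive volume, Fact A.4 gives
$$\prod_i\big(\operatorname{vol}A_i\cdot\operatorname{vol}B_i\big)^{1/m}\le\operatorname{vol}\tfrac{A-A}2\cdot\operatorname{vol}\tfrac{B-B}2\le\tau^n\omega_n^2.$$
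So each product of hulls occupies at most a fraction $\tau^{mn}$ of the input space. These products cover the space, so $4D_{m,\varepsilon}\ge mn\log_2(\sigma/\varepsilon)$. Letting $\sigma$ increase to $2\varepsilon$ gives $D_{m,\varepsilon}\ge mn/4$.

**One-way.** Use Lemma 4.3 with $n=N-2$ and $\sigma=\sqrt m\,\varepsilon/2$. Write $f(a_u,y)=\langle u,\xi(y)\rangle$, so that $\mathbb E_\nu\xi\xi^\top\succeq\sigma^2I$. Put $j=\lfloor n/2^{24}\rfloor$. Lemma A.2 gives $y_1,\dots,y_{4j}$ whose vectors $\xi(y_r)$ have Gram matrix $\succeq\frac{n\sigma^2}4I$.

Let $\kappa=\frac\sigma4\sqrt{n/j}$. Give left player $i$ an independent $g_i\sim\mathcal G_{4j}$, and let $u_i$ be the least-norm solution of $\langle u_i,\xi(y_r)\rangle=\kappa\,(g_i)_r$ for all $r$. Then $\|u_i\|\le\|g_i\|/(2\sqrt j)\le2$, and $f(a_{\bar u},y_r)=\kappa G_r/\sqrt m$.

Split each $a_{u_i}$ as in B.5, and run the protocol independently for the two signs. The messages do not depend on $\bar q$, so the same transcript serves every $y_r$. For each $r$, with probability at least $4/9$, it gives $G_r$ within
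$$\tau=2\varepsilon\sqrt m/\kappa=16\sqrt{j/n}\le2^{-8}.$$
Fix the coins so that the expected fraction of correct coordinates is at least $4/9$. Then at least $j$ coordinates are correct with probability at least $(4/9-1/4)/(3/4)>1/4$.

Conditionally on a transcript, a union bound over sets of $j$ coordinates bounds the probability of this event by
$$\min\big\{1,\ 16^j(2\tau\rho(G))^j\big\}\le32\tau\rho(G).$$
Using (2) and summing as in Step 3 of B.4, we obtain $\frac14\le\frac18\,2^{2R^\to_{m,\varepsilon}/(mj)}$. Hence $R^\to_{m,\varepsilon}\ge mj/2$.

**Quantum.** Put $n=\lfloor N/3\rfloor$. Then $\sigma_{n+2}\ge3\varepsilon n$, so we may take $\sigma=\frac52\varepsilon n$. For $x,y\in\{0,1\}^n$, apply (4) to $u=2x/\sqrt n$ and $v=2y/\sqrt n$. Repeat each run a constant number of times and take medians. With bounded error, this gives $10\varepsilon\langle x,y\rangle$ within $4\varepsilon$, which determines the integer $\langle x,y\rangle$. Fact A.7 gives $Q_\varepsilon=\Omega(n)$. ∎

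### B.7 Proof of Theorem 4.6: Upper Bounds

In each case let $k$ be the relevant count plus one, so that $k\le1+\varepsilon^{-2}$. We use Lemma 4.1 with $t=O(k)$. A summary can then be posted in $O(k\ell)$ bits, with total error at most $\varepsilon/10$ in its weights. Other real numbers are posted to within $\varepsilon/10$. These roundings change each output by less than $\varepsilon/2$, so it suffices to achieve error $\varepsilon/2$ without them.

**Randomized.** Here $\sigma_k^2<m^2\varepsilon^2k$. Take $t=10k$.

In the first round, left player $i$ posts a summary $\hat p_i$. Right player $i$ posts $t$ independent samples from $q_i$, with empirical distribution $\hat q_i$. Let $\hat p$ and $\hat q$ be the averages.

In the second round, left player $i$ posts $f(p_i-\hat p_i,\hat q)$ and right player $i$ posts $f(\hat p,q_i)$. The output is the sum of the two averages:
$$f(\bar p-\hat p,\hat q)+f(\hat p,\bar q)=f(\bar p,\bar q)-\frac1{m^2}\sum_{i,i'}f(p_i-\hat p_i,\ q_{i'}-\hat q_{i'}).\tag{5}$$
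The $2m$ differences are independent with mean zero, so the $m^2$ error terms are uncorrelated. By Lemma 4.1, each has second moment at most
$$\frac1t\,\mathbb E\,\mathbb E_{y\sim q_{i'}}f(p_i-\hat p_i,y)^2\le\frac{2k\sigma_k^2}{t^2}.$$
The mean squared error is therefore at most $\varepsilon^2/50$. By Chebyshev's inequality, the error exceeds $\varepsilon/2$ with probability at most $0.08$.

**One-way.** Here $\sigma_k^2<m\varepsilon^2$. Take $t=50k$. The left players post independent summaries, and the observer outputs $f(\hat p,\bar q)$. For every $y$ we have $\mathbb Ef(\hat p-\bar p,y)^2\le\varepsilon^2/25$. By convexity the same holds with $\bar q$ in place of $y$, so the failure probability is at most $4/25$.

**Deterministic.** Here $\sigma_k<\varepsilon$. Take $t=50k$. For each $y$, a summary of $p_i$ gives $f(p_i,y)$ within $\varepsilon/2$ with probability at least $21/25$. By Hoeffding's inequality and a union bound, there is a list of $O(\ell)$ summaries whose median is this accurate for all $y$ at once. Each left player posts such a list. Each right player averages the $m$ medians, integrates the result against their own distribution, and posts the value. The output is the average of these values.

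**Quantum.** Here $\sigma_k<\varepsilon k$. Take $t=k$. Alice sends $\hat p$, and Bob computes $f(\hat p,q)$. It remains to estimate $\mathbb E_qg$, where $g(y)=f(p-\hat p,y)\in[-2,2]$ is known to Alice.

Lemma 4.1 gives $\mathbb E\|g\|_{L^2(q)}^2\le2\varepsilon^2k^2$. So with probability at least $0.9$ we have $\|g\|_{L^2(q)}\le6\varepsilon k$, even after rounding $g$ to within $\varepsilon/10$. Bob runs Fact A.6 with $12k$ in place of $k$ a constant number of times and takes the median. Its error is at most $\varepsilon/2$ with probability at least $0.9$. Bob prepares the states himself. For each evaluation of $g$ he sends the $O(\ell)$ qubits involved to Alice, who applies the unitary and returns them. ∎

## C Proofs Related to Machine Learning Applications

### C.1 Proof of Lemma 5.2

The measure $\delta_x-W_j\delta_x$ has norm $O(1)$, lives in one cube of side $2^{-j}$, and annihilates polynomials of degree at most $\lfloor s\rfloor$. By Definition 3.2, its integral against any row or column of $f$ is $O(2^{-sj})$. Replacing one argument at a time gives
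$$|f(p,q)-f(W_Kp,W_Kq)|\le|f(p-W_Kp,q)|+|f(W_Kp,q-W_Kq)|=O(2^{-sK}).$$

Put $W_{-1}=0$, and let $\Lambda_{j,z}=\delta_z-W_{j-1}\delta_z$ for each node $z$ of level $j$. On a cube of level $j$, each weight $w_{j-1,z'}$ is a polynomial that level-$j$ interpolation reproduces. Hence $W_{j-1}W_j=W_{j-1}$, and telescoping gives
$$W_Kp=\sum_{j=0}^K\sum_z(W_jp)(z)\,\Lambda_{j,z}.$$

Set $M_{jj'}(z,z')=f(\Lambda_{j,z},\Lambda_{j',z'})$, so that the double sum in the lemma equals $f(W_Kp,W_Kq)$. By the first paragraph, these entries are $O(2^{-s\max(j,j')})$. If $f$ is positive semidefinite, let $\xi_{j,z}$ be the integral of its feature map against $\Lambda_{j,z}$. Then $\|\xi_{j,z}\|^2=M_{jj}(z,z)=O(2^{-sj})$. ∎

### C.2 Proof of Theorem 5.3

**The protocol.** Choose $K=O(\log(1/\varepsilon))$ so that the error in Lemma 5.2 is at most $\varepsilon/10$. For an integer $J\ge0$ chosen below, put $k=2^{Jd}$ and
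$$t_j=k\,2^{2s(J-j)}\quad(j\le J),\qquad t_j=k\,2^{-s(j-J)/4}\quad(j>J).$$
Summing geometric series gives
$$\sum_j2^{-sj/2}\,t_j^{-\theta}=O\big(2^{-sJ/2}k^{-\theta}\big)\qquad\text{for }\theta\in\{\tfrac12,1\}.\tag{6}$$

For each $j\le K$, every player applies $W_j$ to their distribution. They round each coordinate without bias to an adjacent multiple of $1/t_j$, and post the result. The coordinates are rounded independently, with one exception. In the positive semidefinite case, left players round each level by Fact A.5, applied to the vectors $\xi_{j,z}$ divided by a common factor $O(2^{-sj/2})$.

The second round is that of (5), applied to the bilinear form in Lemma 5.2. Its messages have magnitude $\varepsilon^{-O(1)}$, so each takes $O(\log(1/\varepsilon))$ bits at precision $\varepsilon/10$.

**The error.** A coordinate with value $w$ has rounding variance at most $|w|/t_j$. The variances at level $j$ therefore sum to $O(1/t_j)$. Let $e_j$ and $e'_{j'}$ be the rounding errors of one left and one right player. With independent rounding,
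$$\mathbb E\big(e_j^\top M_{jj'}e'_{j'}\big)^2=O\big(2^{-s(j+j')}\,t_j^{-1}t_{j'}^{-1}\big).$$
In the positive semidefinite case, Fact A.5 improves this to
$$\sum_{z'}\operatorname{Var}\big(e'_{j'}(z')\big)\;\mathbb E\Big\langle\sum_ze_j(z)\xi_{j,z},\ \xi_{j',z'}\Big\rangle^2=O\big(2^{-s(j+j')}\,t_j^{-2}t_{j'}^{-1}\big).$$

By Minkowski's inequality and (6), one pair of players contributes a root mean squared error of $O(k^{-s/d-1})$ or $O(k^{-s/d-3/2})$, respectively. In both cases this is $O(k^{-1/\gamma})$. Different pairs are uncorrelated, so the error term in (5) has root mean square $O(k^{-1/\gamma}/m)$. Choose the least $J$ that makes this bound at most $\varepsilon/10$. Then $k=O(1+(m\varepsilon)^{-\gamma})$, and the error term exceeds $\varepsilon/2$ with probability at most $1/25$.

**The cost.** At level $j$, a player posts an integer vector of dimension $n_j\asymp2^{jd}$. Rounding never reverses a sign, so the vector's $\ell_1$ norm $T$ has mean $O(t_j)$. The player first announces $T$, using $O(1+\log(1+T))$ bits. There are at most $\binom{2n_j+T}{T}$ integer vectors with this norm, and
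$$\log_2\binom{2n_j+T}{T}\le T\log_2\Big(1+\frac{2n_j}T\Big)+2n_j\log_2\Big(1+\frac T{2n_j}\Big).$$
The right side is concave and increasing in $T$. By Jensen's inequality, the expected message length is $O(2^{jd}(1+J-j))$ for $j\le J$, and $O(1+t_j(j-J))$ for $j>J$. These lengths sum to $O(k+K)$.

Abort if the first round exceeds twenty times the resulting bound on its expected total length. This adds at most $1/20$ to the failure probability and proves the upper bound.

**The lower bound for general kernels.** Let $h=2^{-J}$ and $k=h^{-d}$. Index a Hadamard matrix $\mathsf H$ of order $k$ by the centres $z$ of the level-$J$ cubes. Take a smooth bump $\varphi$ supported in $(-\frac12,\frac12)^d$ with $\varphi(0)=1$, and set
$$f(x,y)=c_0h^s\sum_{z,z'}\mathsf H_{zz'}\,\varphi\Big(\frac{x-z}h\Big)\varphi\Big(\frac{y-z'}h\Big).$$
Its derivatives of order $i$ are $O(c_0h^{s-i})$. For small $c_0$ it is $s$-smooth: use the zero polynomial on cubes of side at least $h$, and Taylor's theorem on smaller cubes.

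Uniform distributions on the centres give $\sigma_k\ge c_0k^{-s/d-1/2}$. Choose the largest $J$ with $c_0k^{-s/d-1}\ge m\varepsilon$. Then $N_{1/2}(m\varepsilon)\ge k=\Omega((m\varepsilon)^{-d/(s+d)})$, and Theorem 4.6 applies.

**The Matérn kernel.** We first check smoothness on a cube of side $h$. Frequencies with $\|\omega\|>1/h$ contribute $O(h^s)$ to the kernel. For the others, put $r=\lfloor s\rfloor+1>s$. The Taylor remainder of order $r$ is
$$O\Big(h^r\int_{\|\omega\|\le1/h}\|\omega\|^rS(\omega)\,d\omega\Big)=O(h^s).$$

For the lower bound, use the same $k=h^{-d}$ centres. By Parseval's identity, every real vector $\alpha$ satisfies
$$\sum_{z,z'}\alpha_z\alpha_{z'}f(z,z')\ge\int_{[-\pi/h,\pi/h]^d}\Big|\sum_z\alpha_ze^{i\langle\omega,z\rangle}\Big|^2S(\omega)\,d\omega=\Omega\big(h^{s+d}\cdot h^{-d}\,\|\alpha\|^2\big).$$
Hence $\sigma_k=\Omega(k^{-s/d-1})$, and $N_{1/2}(m\varepsilon)=\Omega((m\varepsilon)^{-2d/(2s+3d)})$. Apply Theorem 4.6. ∎

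### C.3 Proof of Proposition 5.4

Write
$$f(x,y)=e^{-\|x\|^2/2}e^{-\|y\|^2/2}\sum_{\alpha\in\mathbb N^d}\frac{x^\alpha y^\alpha}{\alpha!}.$$

**Upper bound.** Terms of total degree at least $n$ contribute at most $e^dd^n/n!$. This is at most $\varepsilon/4$ for some $n=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. Alice posts the at most $n^d$ remaining moments $\mathbb E_p[e^{-\|x\|^2/2}x^\alpha]$, each within $e^{-d}\varepsilon/4$. Bob then posts the answer within $\varepsilon/4$. The protocol is deterministic and costs $O(n^d\log(1/\varepsilon))$.

**Lower bound.** In one dimension, take the nodes $1/n,2/n,\dots,1$, and let $V$ be their Vandermonde matrix. The coefficients of each Lagrange basis polynomial have absolute sum at most $(2n)^{n-1}$, so $\|V^{-1}\|\le(2n)^n$. Keeping the first $n$ terms of the expansion shows that the kernel matrix has least eigenvalue at least $e^{-1}(2n)^{-2n}/n!$.

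On the product grid, the kernel matrix is the $d$-th tensor power of this one. Hence $\sigma_{n^d}\ge e^{-O(n\log n)}$. This is at least $\sqrt\varepsilon$ for some $n=\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. Theorem 4.5 with $m=1$ and $j=\lfloor n^d/2\rfloor-1$ gives $R_{1,\varepsilon}=\Omega(n^d\log(1/\varepsilon))$. Since $R_{1,\varepsilon}\le D_{1,\varepsilon}$, the proof is complete. ∎
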